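# Spurious Humps in State-Dependent Local Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric state-dependent local projections (LPs) are used to learn the shape of the response to an aggregate shock, and in panels they usually include time effects. We ask what the fitted curve reveals when the response can differ across dates or sectors. The curve can be hump-shaped although the response is linear and increasing in the state at every date. We determine exactly when, by deriving the sharp upper bound that a curve places on the smallest slope of the underlying responses. If the cross-sectional distributions of the state are unrestricted, a hump can arise in this way if and only if its right end lies above its left end. If they are ordered, as under likelihood-ratio shifts over the business cycle, it can do so if and only if its right end lies above its average height. We also give a sharp correlation inequality that requires no ordering, and a local LP whose slopes keep their sign.

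## 1 Introduction

A nonparametric state-dependent LP delivers a curve, and the economic conclusion is read from its shape. David, Giacomini, Jiao and Wang (2026), henceforth DGJW, give conditions under which this curve is a causal response function. They show that the usual linear interaction reduces it to an average slope, and they propose a spline estimator. In their application, the linear specification of Ottonello and Winberry (2020) says that safer firms respond more to monetary policy, whereas the spline shows a hump.

The identification results of DGJW concern an LP without time effects. Their application includes an effect for each sector and date, which we call a *cell*. The difference is harmless for shape if a single response function holds in all cells. But their Proposition 1 allows the response to depend on predetermined variables other than the chosen state, and the sector and the phase of the cycle are such variables. This raises a question. If the response increases with the state in every cell, can the fitted curve have a hump, and if so, which humps can it have?

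We answer this question and make three contributions.

First, we show that flexibility forfeits a guarantee that the linear specification enjoys. With cell effects, a linear interaction always turns increasing responses into an increasing fit. A richer sieve does so only if the within-cell covariance matrices of its basis are proportional across cells. The fully nonparametric LP does so only if the state has the same distribution in every cell.

Second, and mainly, we characterize what survives. Given a curve $g$ on $[0,1]$ and the pooled distribution of the state $Z$, we find the sharp upper bound on the smallest slope of the cell-level responses. With unrestricted cross-sectional distributions, and with ordered ones, the bounds are respectively

$$
\min_{s}\ \max_{x\le s\le y}\frac{g(y)-g(x)}{y-x}
\qquad\text{and}\qquad
\inf_{s}\ \frac{\mathbb E[g(Z)\mid Z>s]-\mathbb E[g(Z)\mid Z\le s]}{\mathbb E[Z\mid Z>s]-\mathbb E[Z\mid Z\le s]}.
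$$

Any number below a bound is a lower bound on the slopes in some economy that produces exactly the curve $g$ and in which every response is *linear*. A fall from the peak therefore proves nothing by itself. In ordered economies, a fall below the curve's average proves that some response decreases.

Third, we show how to dispense with ordering. We give a sharp inequality that depends only on how well the cell predicts the state. We also show that a linear estimand that is exact for a common response and preserves monotonicity must average slopes state by state, which leads to a simple local LP.

The closest earlier work is Goldsmith-Pinkham, Hull and Kolesár (2024). They show that in a regression on several treatments and strata effects, each coefficient is contaminated by the heterogeneous effects of the others. Our spurious humps are an instance of their mechanism, with values of the state in the role of treatments. Relatedly, Lal (2024) studies reversals of treatment rankings under regression weighting, and Zhang, Li and Meng (2008) document that dependent covariates can reverse fitted directions of monotonicity. These papers establish that signs can go wrong. To our knowledge, the description of all attainable curves and of the contrasts that remain valid despite contamination is new.

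In the LP literature, Kolesár and Plagborg-Møller (2025) and Winkler (2026) interpret coefficients as averages or projections of causal effects, building on Yitzhaki (1996). Ablay, Xu and Wang (2026) derive convergence rates for series LPs with time effects when the response function is common to all dates.

Several of our tools are borrowed. The estimand solves the backfitting equation for additive models (Buja, Hastie and Tibshirani, 1989). Our ordering condition is the stochastic monotonicity of Daley (1968); Chetverikov and Wilhelm (2017) use a related condition for instrumental variables. Nonnegativity of the second bound above is positive expectation dependence in the sense of Wright (1987).

Section 2 gives an example and Section 3 the general results. Section 4 treats estimation, Section 5 returns to firm investment, and Section 6 concludes. The Appendix constructs the economies that make the bounds sharp.

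## 2 A Simple Framework: Two Aggregate Regimes

Before each shock, the economy is in a bad regime ($\theta=0$) or a good one ($\theta=1$), with equal probability. The state $Z_{i,t-1}\in[0,1]$ measures financial health. Its density is $2(1-z)$ in the bad regime and $2z$ in the good one, so its pooled distribution is uniform. The shock $X_t$ is i.i.d. with mean zero, and

$$
Y_{it}=b_\theta\,(Z_{i,t-1}-\tfrac12)\,X_t+\varepsilon_{it},\qquad b_0,b_1>0,
$$

with independent noise $\varepsilon_{it}$. At every date, healthier firms respond more.

Regress $Y_{it}$ on time effects and $g(Z_{i,t-1})X_t$, leaving $g$ unrestricted. Up to a constant, the population solution is

$$
g^*(z)=(z-\tfrac12)\{b_0(1-z)+b_1z\}. \tag{1}
$$

To verify this, note that the residual response is $(b_0-b_1)z(z-\frac12)$ in the bad regime and $-(b_0-b_1)(1-z)(z-\frac12)$ in the good one. It has mean zero given the state and mean zero given the regime.

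The curve (1) is hump-shaped whenever $b_0>3b_1$. With $b_0=11$ and $b_1=1$ it peaks at $z=0.8$. It is quadratic, so every cubic spline LP has it as its estimand, and more data or more knots will not remove the hump. The linear LP has slope $(b_0+b_1)/2$, which has the correct sign.

However, no positive slopes $b_0,b_1$ move the peak below $3/4$. Some humps are thus harder to produce than others. Table 1 previews the general answer.

**Table 1: When increasing responses can produce a hump**

| Distributions of the state across cells | Sharp slope bound for concave $g$ | A hump can be produced if and only if | Quadratic with peak $z^*$, uniform state |
|---|---|---|---|
| Identical | $g'(1)$ | never | never |
| Ordered | $\dfrac{g(1)-\mathbb E g(Z)}{1-\mathbb EZ}$ | $g(1)>\mathbb E g(Z)$ | $z^*>2/3$ |
| Unrestricted | $g(1)-g(0)$ | $g(1)>g(0)$ | $z^*>1/2$ |

## 3 Identification of Shape

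### 3.1 The Estimand and the Limits of Flexible LPs

Fix a horizon $h$. At each date, $N$ units are divided into cells $c$ of sizes $n_{ct}\ge2$. The panel is stationary with finite second moments, and $\mathcal F_{t-1}$ is the information available before the shock. The LP is

$$
Y_{i,t+h}=\alpha_{ct}+g(Z_{i,t-1})X_t+W_{i,t-1}^\top\gamma+u_{i,t+h}. \tag{2}
$$

**Assumption 1 (Shock and timing).** $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$ and $\sigma_t^2=\mathbb E[X_t^2\mid\mathcal F_{t-1}]>0$. States, controls and cell membership are $\mathcal F_{t-1}$-measurable.

**Assumption 2 (Cell-specific responses).** Each cell has an $\mathcal F_{t-1}$-measurable type $\theta=\theta_{ct}$, and for units in the cell

$$
\mathbb E[Y_{i,t+h}\mid\mathcal F_{t-1},X_t]=g_\theta(Z_{i,t-1})X_t+r_i(\mathcal F_{t-1}).
$$

**Assumption 3 (Sampling).** The type determines $n_{ct}$ and $\sigma_t^2$. Given the type, the states in the cell are i.i.d. with distribution $F_\theta$.

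Assumption 2 is the conditional-mean hypothesis of DGJW's Proposition 1, with true state $(Z_{i,t-1},\theta)$. Under their potential-outcome condition, $g_\theta$ is the causal response in cells of type $\theta$. The type may include the whole aggregate history and need not be observed.

Let $\pi$ be the distribution of types when cells are weighted by $(n_{ct}-1)\sigma_t^2$. From now on $\theta\sim\pi$ and $Z\mid\theta\sim F_\theta$, and a subscript $\theta$ denotes conditioning on the type. We call $(\pi,F_\theta)$ the *design* and the marginal distribution $F$ of $Z$ the *pooled distribution*. An *economy* is a design together with responses satisfying $\mathbb E g_\theta(Z)^2<\infty$. Every economy is generated by a panel of the above form, for example by drawing one type independently at each date.

We write $\mathbb E\phi$ for $\mathbb E\phi(Z)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(F)$, and $1_s(z)=\mathbf 1\{z>s\}$. Define

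$$
P\phi(z)=\mathbb E[\,\mathbb E_\theta\phi\mid Z=z],
\qquad
\rho^2=\sup_\phi\frac{\operatorname{Var}(\mathbb E_\theta\phi)}{\operatorname{Var}\phi}.
$$

Thus $\rho$ is the maximal correlation between the state and the type. Since $\langle P\phi,\psi\rangle=\mathbb E[\mathbb E_\theta\phi\,\mathbb E_\theta\psi]$, the operator $P$ is self-adjoint and preserves means. On mean-zero functions its spectrum lies in $[0,\rho^2]$. Moreover,

$$
\mathbb E\operatorname{Cov}_\theta(\phi,\psi)=\langle(I-P)\phi,\psi\rangle. \tag{3}
$$

**Assumption 4 (Support and overlap).** $F$ has a strictly positive $C^1$ density $f$ on $[0,1]$, and $\rho<1$.

The condition $\rho<1$ holds, for instance, if some type with positive probability has a density bounded away from zero. We maintain Assumptions 1–4 throughout this section.

**Proposition 1 (Estimand with cell effects).** *Population least squares in (2), over $g$ in a closed subspace $V\subset L^2(F)$ containing the constants, minimizes $\mathbb E\operatorname{Var}_\theta(g_\theta-g)$. The solution $g_V^*$ is unique up to a constant and is characterized by*

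$$
\mathbb E\operatorname{Cov}_\theta(g_V^*,\psi)=\mathbb E\operatorname{Cov}_\theta(g_\theta,\psi)\quad\text{for all }\psi\in V. \tag{4}
$$

*For $V=L^2(F)$, the solution $g^*$ is characterized by*

$$
(I-P)g^*=\xi,\qquad \xi(z)=\mathbb E[g_\theta(Z)-\mathbb E_\theta g_\theta\mid Z=z]. \tag{5}
$$

*Proof.* Concentrating out $\alpha_{ct}$ demeans all variables within cells. The demeaned controls and the demeaned $g(Z_{i,t-1})$ are predetermined. By Assumption 1, the demeaned shock regressor is therefore orthogonal to the demeaned controls and to $r_i$. By Assumptions 2 and 3, the terms of a cell's sum of squares that involve $g$ have expectation, given the type,

$$
(n_{ct}-1)\sigma_t^2\{\operatorname{Var}_\theta g-2\operatorname{Cov}_\theta(g,g_\theta)\}.
$$

This gives the objective. Since $(1-\rho^2)\operatorname{Var}g\le\mathbb E\operatorname{Var}_\theta g\le\operatorname{Var}g$, a minimizer exists and is unique modulo constants. Its first-order condition is (4), and (3) turns this into (5). ∎

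We call $g^*$ *the estimand*. By (4), $g_V^*$ is the projection of $g^*$ on $V$ in the inner product (3). Sieve estimands therefore converge to $g^*$ as the sieve becomes dense, and they equal $g^*$ when $g^*\in V$.

**Proposition 2 (Flexible LPs do not generally preserve monotonicity).** *Fix a design with finitely many types whose densities are positive on $(0,1)$. Let $V$ be $L^2(F)$, or a finite-dimensional subspace that contains the constants and is spanned by its nondecreasing elements. Then $g_V^*$ is nondecreasing for all nondecreasing responses $g_\theta\in V$ if and only if the forms $\operatorname{Cov}_\theta$, restricted to $V$, are proportional across types. For $V=L^2(F)$, this holds if and only if $F_\theta=F$ for all $\theta$.*

*Proof.* Work modulo constants, with inner product (3). By (4), $g_V^*=\sum_\theta A_\theta g_\theta$, where $A_\theta$ is the self-adjoint operator on $V$ representing $\pi_\theta\operatorname{Cov}_\theta$. These operators sum to the identity. If the forms are proportional, each $A_\theta$ is a nonnegative scalar, so monotonicity is preserved.

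Conversely, suppose it is preserved. Setting all responses but one to zero shows that each $A_\theta$ maps the cone of nondecreasing elements into itself. If $\phi$ spans an extreme ray of this cone, then $\phi=\sum_\theta A_\theta\phi$ forces every $A_\theta\phi$ to be a multiple of $\phi$.

Two nonconstant nondecreasing functions have strictly positive covariance. Hence no two of these eigenvectors are orthogonal, and for each $A_\theta$ they share one eigenvalue. In finite dimensions the cone is closed and pointed, so its extreme rays span $V$. In $L^2(F)$ the steps $1_s$ are extreme and have dense span. In both cases $A_\theta$ is a scalar, which is proportionality.

Finally, let $V=L^2(F)$. For $s\le s'$ we have $\operatorname{Cov}_\theta(1_s,1_{s'})=F_\theta(s)\{1-F_\theta(s')\}$. Proportionality makes the ratio of any two distribution functions constant on each $(0,s']$, hence on $(0,1)$. The constant is one. ∎

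For the linear interaction, $V$ has dimension one modulo constants, so proportionality is automatic. For splines, polynomials, or three or more bins, it is a set of equality restrictions on the design. The failure occurs with responses inside the sieve, so it is not approximation error.

### 3.2 What the Curve Reveals

Call a design *ordered* if $P1_s$ is nondecreasing for every $s$. To interpret this, let $Z'$ be the state of a second unit from the same cell. Then $P1_s(z)=\Pr(Z'>s\mid Z=z)$, so the condition says that a healthier firm tends to have healthier cellmates. It concerns the states alone and can be examined without outcome data.

Write $g[x,y]=\{g(y)-g(x)\}/(y-x)$ for the slope of a chord, with $g[x,x]=g'(x)$ when $g\in C^1$. The *smallest slope* of an economy is the supremum of the numbers $a$ such that $g_\theta(z)-az$ is nondecreasing for almost every $\theta$.

**Proposition 3 (Monotone contrasts are not contaminated).** *Suppose the design is ordered and $\phi\in L^2(F)$ is nondecreasing and nonconstant. There is a nondecreasing function $v$, depending only on $\phi$ and the design, such that*

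$$
\frac{\operatorname{Cov}(g^*,\phi)}{\operatorname{Cov}(Z,\phi)}
=\frac{\mathbb E\big[\omega\; g_\theta[Z,Z']\big]}{\mathbb E[\omega]},
\qquad \omega=(Z'-Z)\{v(Z')-v(Z)\}\ge0, \tag{6}
$$

*where ties $Z=Z'$ contribute zero. In particular, the left side is at least the smallest slope.*

*Proof.* The nondecreasing functions form a closed convex cone in $L^2(F)$, generated by the constants and the steps $1_s$. Ordering implies that $P$ preserves this cone. Since $\rho<1$, the series

$$
v=\sum_{k\ge0}P^k(\phi-\mathbb E\phi)
$$

converges. Its sum is nondecreasing and satisfies $(I-P)v=\phi-\mathbb E\phi$. By (3) and (4),

$$
\operatorname{Cov}(g^*,\phi)=\mathbb E\operatorname{Cov}_\theta(g^*,v)=\mathbb E\operatorname{Cov}_\theta(g_\theta,v)=\tfrac12\mathbb E\big[\omega\, g_\theta[Z,Z']\big].
$$

In the same way, $\operatorname{Cov}(Z,\phi)=\mathbb E\operatorname{Cov}_\theta(Z,v)=\frac12\mathbb E\omega$, and this is positive. ∎

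The left side of (6) uses the pooled distribution, so it compares units from different cells. Nevertheless it is a convex average of slopes within cells. Taking $\phi=1_s$ gives the *split slope*

$$
S_g(s)=\frac{\operatorname{Cov}(g,1_s)}{\operatorname{Cov}(Z,1_s)}
=\frac{\mathbb E[g\mid Z>s]-\mathbb E[g\mid Z\le s]}{\mathbb E[Z\mid Z>s]-\mathbb E[Z\mid Z\le s]}.
$$

Now fix $F$ and a curve $g$. Let $B_{\rm all}(g)$ be the supremum of the smallest slope over all economies with pooled distribution $F$ and estimand $g$. Define $B_{\rm ord}(g)$ in the same way over ordered designs, and $B_{\rm id}(g)$ over designs with $F_\theta=F$.

A positive bound means that uniformly increasing responses can explain the curve. A negative bound means that some response must decrease somewhere.

**Theorem 1 (Sharp slope bounds).** *For every $g\in C^1[0,1]$,*

$$
B_{\rm id}(g)=\min_z g'(z),\qquad
B_{\rm ord}(g)=\inf_{0<s<1}S_g(s),\qquad
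B_{\rm all}(g)=\min_{0\le s\le1}\ \max_{x\le s\le y}g[x,y].
$$

*For every $a<B_{\rm all}(g)$, the curve $g$ is the estimand of an economy with pooled distribution $F$, finitely many types, strictly positive $C^1$ densities, and linear responses with slopes at least $a$. If $a<B_{\rm ord}(g)$, the design can be taken to be ordered.*

*Proof.* Consider an economy with estimand $g$ in which almost all $g_\theta(z)-az$ are nondecreasing.

If $F_\theta=F$, then by (5) $g$ is the average of the $g_\theta$ up to a constant, so $a\le\min g'$. The choice $g_\theta=g$ attains this bound. If the design is ordered, Proposition 3 gives $a\le S_g(s)$ for every $s$.

For an arbitrary design, put $C(s)=\max_{x\le s\le y}g[x,y]$, which is continuous on $[0,1]$. For any $\phi$,

$$
\operatorname{Cov}_\theta(\phi,1_s)=\iint_{x\le s<y}\{\phi(y)-\phi(x)\}\,dF_\theta(x)\,dF_\theta(y). \tag{7}
$$

Together with (4), this gives

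$$
a\,\mathbb E\operatorname{Cov}_\theta(Z,1_s)\le\mathbb E\operatorname{Cov}_\theta(g_\theta,1_s)=\mathbb E\operatorname{Cov}_\theta(g,1_s)\le C(s)\,\mathbb E\operatorname{Cov}_\theta(Z,1_s).
$$

For $0<s<1$ the common factor is positive. Otherwise $1_s$ would be constant within almost every type, contradicting $\rho<1$. Hence $a\le\min C$.

The Appendix proves the reverse inequalities by constructing the stated economies. ∎

Call $g\in C^1$ a *hump* if it is strictly increasing up to an interior peak and strictly decreasing after it.

**Corollary 1 (Which humps can be spurious).** *Let $g$ be a hump.*

1. *$B_{\rm ord}(g)>0$ if and only if $g(1)>\mathbb Eg$. If $g(1)<\mathbb Eg$, then $B_{\rm ord}(g)<0$.*
2. *$B_{\rm all}(g)>0$ if and only if $g(1)>g(0)$. If $g(1)<g(0)$, then $B_{\rm all}(g)<0$.*

*Proof.* For part 1, $S_g$ extends continuously to $[0,1]$, with

$$
S_g(0)=\frac{\mathbb Eg-g(0)}{\mathbb EZ},\qquad S_g(1)=\frac{g(1)-\mathbb Eg}{1-\mathbb EZ}.
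$$

The inequality $B_{\rm ord}(g)\le S_g(1)$ settles the cases with $g(1)\le\mathbb Eg$. If $g(1)>\mathbb Eg$, then $g(0)<\mathbb Eg$, and $g-\mathbb Eg$ changes sign once, from negative to positive. Hence $\operatorname{Cov}(g,1_s)>0$ on $(0,1)$, and $S_g$ is positive on all of $[0,1]$.

For part 2, $C(s)\ge g[0,1]=g(1)-g(0)$ for every $s$. If $g(1)\le g(0)$, then $g(1)=\min g$ and $C(1)\le0$. If $g(1)<g(0)$, choose $s$ beyond the peak with $g(s)<g(0)$ and $g'(s)<0$. Then $g[x,y]<0$ whenever $x\le s\le y$, so $C(s)<0$. ∎

Reflecting the state gives the corresponding results for decreasing responses. With a uniform state and an ordered design, a quadratic hump that peaks strictly inside the middle third of the support rules out both monotone explanations. One that peaks strictly outside it does not.

**Corollary 2 (What the curve does not reveal).** *Among ordered economies with pooled distribution $F$:*

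1. *Every $C^1$ curve is the estimand of an economy with linear responses.*
2. *Any values at finitely many interior states are taken by the estimand of an economy with strictly increasing linear responses.*
3. *If $\phi\in L^2(F)$ satisfies $\operatorname{Cov}(g^*,\phi)\ge0$ whenever the responses are nondecreasing, then $\phi$ is nondecreasing.*

*Proof.* Part 1 follows from Theorem 1, because $B_{\rm ord}(g)\ge\min g'>-\infty$.

For part 2, take $g(z)=z+b(z)$, where $b$ is a sum of smooth bumps of the required heights supported in a fixed interval $[\kappa,1-\kappa]$. On that interval, $|1_s-\mathbb E1_s|$ is at most a constant times $s(1-s)$. By (7), $\operatorname{Cov}(Z,1_s)\ge\frac12(\min f)^2s(1-s)$. Thus $\sup_s|S_g(s)-1|$ is at most a constant times $\mathbb E|b|$, which is small when the bumps are narrow. Theorem 1 applies with some $a>0$.

For part 3, let $H\ge0$ be smooth with compact support in $(0,1)$, and put $g=\epsilon z-H'/f$. Then $\operatorname{Cov}(g,1_s)=\epsilon\operatorname{Cov}(Z,1_s)+H(s)$, so $B_{\rm ord}(g)\ge\epsilon$ and $\operatorname{Cov}(g,\phi)\ge0$. Letting $\epsilon\downarrow0$ gives $-\int H'\phi\,dz\ge0$. The distributional derivative of $\phi$ is therefore nonnegative. ∎

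Part 3 shows that Proposition 3 lists all valid square-integrable contrasts. Part 1 shows that the curve and $F$ can never establish that any cell has a nonlinear response. A deep hump establishes that slopes of both signs occur, but they may occur in different cells.

### 3.3 Economic Content of the Ordering Condition

Suppose that $F_\theta$ depends on the type through a scalar index and has a monotone likelihood ratio in that index. Then $\mathbb E_\theta1_s$ increases with the index, and the conditional distribution of the index increases stochastically with $Z$ (Lehmann, 1966). The design is therefore ordered. An example is $f_\theta(z)\propto e^{k(\theta)z}f_0(z)$, where $k(\theta)$ may combine a sector effect and a cyclical factor. The responses may depend on the type in any way.

For concave curves, the simplest design of this kind already makes the bound sharp.

**Proposition 4 (Two regimes suffice for concave curves).** *If $g\in C^1$ is concave, the three bounds are those in Table 1. For every $a<B_{\rm ord}(g)$, the curve is the estimand of an economy with two likelihood-ratio ordered types and linear responses with slopes at least $a$.*

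*Proof.* Chord slopes of a concave function are nonincreasing in each endpoint. This gives $B_{\rm id}=g'(1)$ and $B_{\rm all}=g[0,1]$. We know that $B_{\rm ord}\le S_g(1)$, so it suffices to construct the economy for each $a<S_g(1)$.

Subtracting $az$ from all responses subtracts $az$ from the estimand. We may therefore take $a=0$ and $g(1)>\mathbb Eg$. Concavity then gives $g(0)<\mathbb Eg$. Let $\bar x$ be the first point at which $g=\{\mathbb Eg+g(1)\}/2$. For $x\in[0,\bar x]$ and small $\epsilon>0$, define the shares $p_k(z)=\Pr(\theta=k\mid Z=z)$ and the responses by

$$
p_0(z)=\epsilon\,g[x,z],\quad p_1=1-p_0,\qquad g_0(z)=g(x)+(z-x)/\epsilon,\quad g_1(z)=g(x).
$$

The share $p_0$ is positive and nonincreasing, and $p_0g_0+p_1g_1=g$. The quantity

$$
\mathbb E[p_1(g-g_1)]=\mathbb Eg-g(x)+O(\epsilon)
$$

is continuous in $x$. For small $\epsilon$ it is positive at $0$ and negative at $\bar x$. Choose $x$ at which it vanishes. Then $\mathbb E[p_0(g-g_0)]=0$ as well, so $\mathbb E_\theta g_\theta=\mathbb E_\theta g$ for both types. Hence $\xi=g-Pg$, which is (5). ∎

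Ordering can fail, for example when sectors differ mainly in the dispersion of the state. The conclusion of Proposition 3 then still holds approximately if the cell is a poor predictor of the state. The argument is that of Wielandt's inequality (Horn and Johnson, 2013, Section 7.4).

**Theorem 2 (A sharp inequality without ordering).** *Suppose the responses are nondecreasing and $g^*$ is nonconstant. For any design and any nonconstant nondecreasing $\phi\in L^2(F)$,*

$$
\operatorname{Corr}\big(g^*(Z),\phi(Z)\big)\ \ge\ -\frac{\rho^2}{2-\rho^2}.
$$

*For every $F$ and every $\rho\in(0,1)$, equality is attained with two types and a step $\phi=1_s$.*

*Proof.* Let $u$ and $w$ be $g^*$ and $\phi$ standardized to mean zero and variance one. Nondecreasing functions have nonnegative covariance, so (3) and (4) give $\langle u,(I-P)w\rangle\ge0$. On mean-zero functions, $\|P-\frac{\rho^2}2I\|\le\frac{\rho^2}2$. Hence

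$$
0\le\langle u,(I-P)w\rangle\le\Big(1-\frac{\rho^2}{2}\Big)\langle u,w\rangle+\frac{\rho^2}{2},
$$

which is the inequality.

For equality, divide $[0,1]$ into consecutive intervals $I_1,I_2,I_3$ with probabilities $1-\rho^2$, $\rho^2/2$, $\rho^2/2$. Let the share $p_1$ of type 1 be $\frac12$, $0$, $1$ on these intervals. The types are equally likely, and the squared maximal correlation is $4\operatorname{Var}p_1=\rho^2$. Take $g_0=\mathbf 1_{I_2\cup I_3}$ and $g_1=0$. The function $\mathbf 1_{I_2}$ agrees with each response on the support of its type, so it is the estimand. Its correlation with $\mathbf 1_{I_3}$ is $-\rho^2/(2-\rho^2)$. ∎

For example, if $\rho^2=0.2$, a correlation below $-1/9$ between the curve and any step refutes increasing responses. In the extremal economy, $F_1$ first-order stochastically dominates $F_0$. First-order dominance therefore cannot replace ordering in Proposition 3.

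**Remark 1 (How much heterogeneity is needed).** Theorem 1 does not limit the dispersion of slopes, and its construction uses rare cells with steep responses. When $\rho$ is small, substantial dispersion is unavoidable. If responses are linear with square-integrable slopes $b_\theta$ of mean $\bar b$, then

$$
\operatorname{sd}\big(g^*(Z)-\bar bZ\big)\le\frac{\rho}{1-\rho^2}\,\operatorname{sd}(b_\theta).
$$

To see this, let $d$ be $g^*-\bar bz$ minus its mean. By (4), $(1-\rho^2)\|d\|^2\le\mathbb E[(b_\theta-\bar b)\operatorname{Cov}_\theta(Z,d)]$. Also

$$
\operatorname{Cov}_\theta(Z,d)=\mathbb E_\theta[(Z-\tfrac12)d]-(\mathbb E_\theta Z-\tfrac12)\,\mathbb E_\theta d,
$$

and each term on the right has standard deviation at most $\rho\|d\|/2$. The Cauchy–Schwarz inequality gives the claim.

## 4 Estimation and Inference

Section 3 tells a reader what a reported curve implies. A researcher who has the micro data can instead choose an estimand that preserves signs in every design. The next result shows what form it must take.

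**Proposition 5 (Only local averages of slopes preserve monotonicity).** *With finitely many types, consider an estimand $\sum_\theta A_\theta g_\theta$, where the $A_\theta$ are linear maps on $C^1[0,1]$ modulo constants. Suppose it equals $g$ when all responses equal $g$, and is nondecreasing when all responses are. Then its derivative is $\sum_\theta w_\theta(z)g_\theta'(z)$, for weights $w_\theta\ge0$ with $\sum_\theta w_\theta=1$.*

*Proof.* The maps $\bar A_\theta$ induced on derivatives are positive operators on $C[0,1]$ that sum to the identity. Hence $|\bar A_\theta u|\le\bar A_\theta|u|\le|u|$. Apply this to the function $u-u(z)$ and evaluate at $z$. It follows that $(\bar A_\theta u)(z)=w_\theta(z)u(z)$, with $w_\theta=\bar A_\theta1$. ∎

This suggests running the linear LP, cell effects included, separately on windows of the state. The procedure is the continuous analogue of the one-treatment-at-a-time regressions of Goldsmith-Pinkham, Hull and Kolesár (2024). It also borrows from the local-slope monotonicity test of Hall and Heckman (2000) and the accumulated local effects of Apley and Zhu (2020).

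**Algorithm 1 (Local-slope LP).** Fix $K$ intervals in $[0,1]$. For each interval $I$:

1. Keep the units with $Z_{i,t-1}\in I$. Let $\ddot Z_{it}$ be the state minus its mean among the retained units of the same cell.
2. Sum over the retained units to form $U_t^I=X_t\sum_i\ddot Z_{it}Y_{i,t+h}$ and $D_t^I=X_t^2\sum_i\ddot Z_{it}^2$, for $t=1,\dots,T$.
3. Set $\hat\beta_I=\bar U^I/\bar D^I$, where bars denote time averages.
4. Let $\hat\Omega_I$ be the Newey–West long-run variance of $U_t^I-\hat\beta_ID_t^I$, and report $\hat\beta_I\pm z_{1-\alpha/(2K)}\,\hat\Omega_I^{1/2}/(\bar D^I\sqrt T)$.

**Proposition 6 (Local slopes keep their sign).** *Suppose Assumptions 1 and 2 hold and $\mathbb ED_t^I>0$. Then $\beta_I=\mathbb EU_t^I/\mathbb ED_t^I$ is a convex average of slopes $g_\theta[x,y]$ with $x,y\in I$.*

*Suppose further that $N$ is fixed, that $(U_t^I,D_t^I)_I$ is strictly stationary and geometrically strongly mixing with eight finite moments, and that each $U_t^I-\beta_ID_t^I$ has positive long-run variance. If the bandwidth diverges and is $o(T^{1/4})$, the intervals cover all $\beta_I$ simultaneously with asymptotic probability at least $1-\alpha$.*

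*Proof.* For retained units $i<j$ in the same cell, put $\omega_{ij}=\sigma_t^2(Z_{i,t-1}-Z_{j,t-1})^2/n$, where $n$ counts the retained units of that cell. Assumptions 1 and 2 and the pairwise formula for a sample covariance give

$$
\mathbb E[U_t^I\mid\mathcal F_{t-1}]=\sum\omega_{ij}\,g_\theta[Z_{i,t-1},Z_{j,t-1}],
\qquad
\mathbb E[D_t^I\mid\mathcal F_{t-1}]=\sum\omega_{ij}.
$$

This proves the first claim. The second is standard. We have

$$
\sqrt T(\hat\beta_I-\beta_I)=\frac{1}{\bar D^I\sqrt T}\sum_t(U_t^I-\beta_ID_t^I),
$$

and the summands have mean zero. The central limit theorem for mixing sequences (Ibragimov, 1962), the ergodic theorem and Theorem 2 of Newey and West (1987) make each studentized estimate asymptotically standard normal. Bonferroni's inequality completes the proof. ∎

An interval lying below zero is evidence that some response decreases within that window. This conclusion needs neither ordering nor undersmoothing. If all cells share a response $g\in C^1$, then $\beta_I$ lies between the minimum and maximum of $g'$ on $I$, so narrow windows recover its shape.

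## 5 Monetary Policy and Firm Investment

DGJW report two contrasts at a horizon of 16 quarters. The response at the median distance to default exceeds that at the 5th percentile by more than 20 percentage points. The response at the 95th percentile is about 10 points below that at the median.

By Corollary 2, these contrasts alone are compatible with responses that are linear and increasing in every sector and quarter, even under ordering. The whole curve is more informative. Suppose it is a hump whose right end is near the reported 95th-percentile value. That value lies above the left end, so by Corollary 1 an unrestricted design could produce the hump from increasing responses.

Under ordering, the conclusion depends on the mean of the curve. Increasing responses are refuted if the mean lies less than about 10 points below the value at the median, and they are not refuted if it lies further below. The mean should be computed under $F$, that is, with observations weighted by $X_t^2(1-1/n_{ct})$.

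These statements concern population curves on the full support. We have not reanalyzed the data, and we do not claim that the estimated hump is spurious. Applying Algorithm 1 to windows above the mean distance to default would test its declining part directly.

## 6 Conclusion

Once an LP includes time effects and responses vary across cells, the shape of a nonparametric fit need not be the shape of any response. What the fit still reveals about the smallest slope can be described exactly. Without restrictions on the distribution of the state, that information lies in the chords that cross each state. With ordered distributions, it lies in the comparisons of upper and lower tail averages. For a hump, the right end should therefore be compared with the left end or with the mean, and the fall from the peak is not informative by itself.

## Appendix: Economies That Make the Bounds Sharp

Given $F$, a design with finitely many types is determined by its shares $p_k(z)=\Pr(\theta=k\mid Z=z)$. Call it *smooth* if all shares are strictly positive and $C^1$. Smooth designs have $\rho<1$.

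For a function $q\ge0$ with $\mathbb Eq>0$, write $\mathbb E_q\phi=\mathbb E[q\phi]/\mathbb Eq$ and $m_q=\mathbb E_qZ$. Then $P\phi=\sum_kp_k\,\mathbb E_{p_k}\phi$. Let $C_0^1$ be the Banach space of $C^1$ functions with mean zero under $F$. In this appendix $\|\cdot\|$ is the $C^1$ norm.

By (7), applied to $F$, there are constants $c_F,C_F>0$ such that for all $s$ and all bounded $w$,

$$
\operatorname{Cov}(Z,1_s)\ge c_F\,s(1-s),\qquad|\operatorname{Cov}(w,1_s)|\le C_F\sup|w|\;s(1-s). \tag{A.1}
$$

The following lemma says that a curve whose within-cell split contrasts are all positive can be produced exactly by adding a few rare types.

**Lemma 1 (Exact realization).** *Let $(p_1,\dots,p_K)$ be a smooth design and let $g\in C^1$. Suppose that for some $\delta>0$,*

$$
\mathbb E\operatorname{Cov}_\theta(g,1_s)\ge\delta\,s(1-s)\quad\text{for all }s. \tag{A.2}
$$

*There are constants $L$ and $M$ such that, for all small $\epsilon>0$, there exist functions $q_1,\dots,q_L$ with $q_l\ge1/M$ and $\|q_l\|\le M$ that have the following property. Put $Q=\sum_lq_l$. Give $K$ types the shares $(1-\epsilon Q)p_k$ and response zero, and give $L$ types the shares $\epsilon q_l$ and response $z/\epsilon$. Then the estimand is $g$.*

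*Proof.* Let $P$ be the operator of the original design, and put $\psi=g-Pg\in C_0^1$. By (3), the left side of (A.2) is $\int_s^1\psi f$.

**Step 1: Two types that absorb small errors.** Let $u_1=1$ and $u_2=1+z$, with means $m_j=m_{u_j}$. Put $d=m_2-m_1>0$ and $\chi=(z-m_1)(z-m_2)$. For $e\in C_0^1$ define

$$
R_1e=\frac ed+c(e)(z-m_2)\chi,\qquad
R_2e=-\frac ed-c(e)(z-m_1)\chi,\qquad
c(e)=-\frac{\mathbb E[Ze]}{d\,\mathbb E\chi^2}.
$$

These are bounded linear maps into $C^1$, and

$$
(z-m_1)R_1e+(z-m_2)R_2e=e,\qquad\mathbb E[(Z-m_j)R_je]=0\quad(j=1,2). \tag{A.3}
$$

The first identity is immediate. The moment condition for $j=1$ follows from the choice of $c(e)$, and the one for $j=2$ then follows from $\mathbb Ee=0$.

By (A.1) and (A.2), we can fix $\gamma>0$ so small that

$$
\psi_0=\psi-\gamma\sum_{j=1}^2u_j\,(z-m_j)
\quad\text{satisfies}\quad
\Psi_0(s):=\int_s^1\psi_0f\ge0\ \text{ for all }s.
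$$

Then fix $\tau>0$ such that $\sup|R_je|\le\gamma/2$ whenever $\|e\|\le\tau$.

**Step 2: Approximation by Beta-distributed types.** The function $\Psi_0$ is $C^2$ and vanishes at both endpoints. The Bernstein polynomials of a $C^2$ function converge uniformly together with their first two derivatives (Lorentz, 1953, Section 1.8). Hence

$$
\Psi_n(z)=\sum_{k=1}^{n-1}\Psi_0(k/n)\binom nk z^k(1-z)^{n-k}
$$

satisfies $-\Psi_n'/f\to\psi_0$ in $C^1$. Differentiation gives

$$
-\frac{\Psi_n'}{f}=\sum_{k=1}^{n-1}w_k\,\Big(z-\frac kn\Big),
\qquad
w_k(z)=n\,\Psi_0(k/n)\binom nk\frac{z^{k-1}(1-z)^{n-k-1}}{f(z)}\ge0.
$$

If $w_k\neq0$, then $w_kf$ is proportional to the $\mathrm{Beta}(k,n-k)$ density, so $m_{w_k}=k/n$.

Take $n$ large, discard the $w_k$ that vanish, and add a small positive constant to the others. The map $w\mapsto w\,(z-m_w)$ is continuous in $C^1$ wherever $\mathbb Ew>0$. We thus obtain strictly positive $C^1$ functions $q_3,\dots,q_L$ such that

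$$
e_0:=\psi_0-\sum_{l=3}^Lq_l\,(z-m_{q_l})\in C_0^1,\qquad\|e_0\|\le\tau/2.
$$

**Step 3: Removing the error.** For $e\in C_0^1$ with $\|e\|\le\tau$, put $q_j=\gamma u_j+R_je$ for $j=1,2$. Then $q_j\ge\gamma/2$, and $m_{q_j}=m_j$ by (A.3). In the economy described in the lemma, the right side of (5) is

$$
\xi=\sum_{l=1}^Lq_l\,(z-m_{q_l})=\psi-e_0+e.
$$

The operator of that economy satisfies

$$
P_{\epsilon,e}\,g=\sum_{k=1}^K(1-\epsilon Q)p_k\,\frac{\mathbb E[(1-\epsilon Q)p_kg]}{\mathbb E[(1-\epsilon Q)p_k]}+\epsilon\sum_{l=1}^Lq_l\,\frac{\mathbb E[q_lg]}{\mathbb Eq_l}.
$$

The estimand is $g$ exactly when $g-P_{\epsilon,e}\,g=\xi$, that is, when

$$
e=e_0+Pg-P_{\epsilon,e}\,g. \tag{A.4}
$$

Both operators preserve means, so the right side of (A.4) belongs to $C_0^1$. On the ball $\|e\|\le\tau$, the $q_l$ are affine in $e$ and bounded in $C^1$. For small $\epsilon$, all denominators above are bounded away from zero. The variable $e$ enters the first sum only through $\epsilon Q$, and the second sum carries a factor $\epsilon$. Therefore $Pg-P_{\epsilon,e}\,g$ has norm $O(\epsilon)$ and Lipschitz constant $O(\epsilon)$ in $e$, uniformly on the ball.

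For small $\epsilon$, the right side of (A.4) is thus a contraction of the ball into itself. Its fixed point gives the required functions. ∎

**Completion of the proof of Theorem 1.** Subtracting $az$ from the curve and from all responses lowers the slopes and each formula in the theorem by $a$. It therefore suffices to construct an economy with nonnegative linear slopes whenever the relevant formula is positive.

*Ordered designs.* Suppose $\inf_sS_g(s)>0$. Start from two types with shares $p_\pm=\{1\pm\eta(z-\mathbb EZ)\}/2$, where $0<\eta<1$. Then

$$
P\phi=\mathbb E\phi+\eta^2(z-\mathbb EZ)\operatorname{Cov}(Z,\phi),
$$

and so

$$
\mathbb E\operatorname{Cov}_\theta(g,1_s)=\{S_g(s)-\eta^2\operatorname{Cov}(Z,g)\}\operatorname{Cov}(Z,1_s).
$$

By (A.1), condition (A.2) holds for small $\eta$. Fix such an $\eta$ and apply Lemma 1.

It remains to check that the enlarged design is ordered. Summing over its shares $w$, its operator $P_\epsilon$ satisfies

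$$
P_\epsilon1_s(z)=\mathbb E1_s+\sum_w w(z)\,\frac{\operatorname{Cov}(w,1_s)}{\mathbb Ew}.
$$

The two original shares have changed by $O(\epsilon)$ in $C^1$. The new shares are $\epsilon q_l$, with $q_l$ bounded in $C^1$ and bounded away from zero. By (A.1), uniformly in $z$ and $s$,

$$
(P_\epsilon1_s)'(z)=\eta^2\operatorname{Cov}(Z,1_s)+O(\epsilon)\,s(1-s)\ge\{\eta^2c_F-O(\epsilon)\}\,s(1-s).
$$

This is nonnegative for small $\epsilon$.

*Unrestricted designs.* Suppose $C(s)>0$ on $[0,1]$. By Lemma 1, we need only find a smooth design satisfying (A.2). A type with share $q$ contributes

$$
\Gamma_q(s)=\mathbb E[q\,(g-\mathbb E_qg)\,1_s]=\mathbb Eq\cdot\operatorname{Cov}_q(g,1_s)
$$

to the left side of (A.2). We build the design in three stages.

First, fix $s_0\in[0,1]$. Since $C(s_0)>0$, there are $x<y$ with $x\le s_0\le y$ and $\Delta=g(y)-g(x)>0$. Let $q$ be the sum of two nonnegative $C^1$ bumps, positive at $x$ and $y$ respectively, each with $F$-integral $\frac12$. Take their supports to be disjoint intervals on which $g$ is within $\Delta/8$ of $g(x)$ and $g(y)$ respectively.

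Then $g-\mathbb E_qg\le-\Delta/4$ on the left support and $g-\mathbb E_qg\ge\Delta/4$ on the right one. For each $s$, either $[0,s]$ misses the right support or $(s,1]$ misses the left one. Hence

$$
\Gamma_q(s)\ge\frac\Delta4\,\mathbb E_q[1-1_s]\;\mathbb E_q[1_s]\ge0\quad\text{for all }s.
$$

Because $q$ is positive at $x\le s_0$ and at $y\ge s_0$, this lower bound is at least a positive multiple of $s(1-s)$ near $s_0$. That includes the cases $s_0=0$ and $s_0=1$. By compactness and rescaling, there are finitely many such functions $q_k$ and a $\delta>0$ with

$$
\sum_kq_k\le\tfrac12,\qquad\sum_k\Gamma_{q_k}(s)\ge3\delta\,s(1-s).
$$

Second, complete the design with shares $(1-\sum_kq_k)\zeta_j$. Here $(\zeta_j)$ is a finite $C^1$ partition of unity whose members are nonzero and supported on intervals of length at most $\ell$. By (7), each such share $w$ satisfies

$$
|\Gamma_w(s)|\le\ell\,\sup|g'|\;\mathbb Ew\,\operatorname{Var}_w(1_s).
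$$

By the law of total variance, these contributions sum to at most $\ell\sup|g'|\operatorname{Var}(1_s)$ in absolute value. For small $\ell$, this is at most $\delta s(1-s)$.

Third, if there are $K$ shares in total, replace each share $w$ by $(1-\eta)w+\eta/K$. The design is now smooth. Each mean-zero function $w\,(g-\mathbb E_wg)$ changes by $O(\eta)$ in the supremum norm, so by (A.1) each $\Gamma_w(s)$ changes by $O(\eta)\,s(1-s)$. For small $\eta$, (A.2) holds. ∎
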